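# A Short Proof of the Estimation Bound for Multi-Task Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision replaces hand-labeled data with votes from noisy sources, whose accuracies must be learned without ground truth. Ratner et al. learn them by completing a rank-one matrix, and their main theorem bounds the expected error by an explicit multiple of $n^{-1/2}$, where $n$ is the number of unlabeled points. We prove this theorem in about a page. A rational change of variables shows that, on every sample, the error of the recovered source–label covariance is at most a constant times the error of the sample covariance. A variance calculation then finishes the proof, with no matrix concentration inequality or tail integral. The resulting bound implies the original one, including its constant, and is smaller by a factor polynomial in the dimension.

## 1 Introduction

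Training labels are often produced by heuristics, knowledge bases and other noisy *weak supervision sources*. Combining these sources well requires knowing how accurate each one is. The MeTaL estimator of Ratner et al. [1] recovers the accuracies from unlabeled data in three stages. It inverts the sample covariance of the sources, fits a rank-one matrix to certain entries of the inverse, and rescales the result. The main bound of [1], Theorem 2 there, controls the expected error of this procedure.

The difficulty is that all three stages are nonlinear. The proof in [1] expands the output in several perturbation terms, bounds two auxiliary quantities with the Woodbury identity, and passes to a system of logarithms and back. It then applies the matrix Hoeffding inequality and integrates the tail.

We replace this with one deterministic inequality, which rests on two observations. The first is that the output is bounded no matter what the completion stage returns, so unfavorable samples need no probability estimate. The second is the identity

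$$
\frac{u_i-1}{u_i+1}+\frac{u_j-1}{u_j+1}=\frac{2(u_iu_j-1)}{(u_i+1)(u_j+1)},
\tag{1}
$$

which turns errors in products into errors in sums with no remainder term.

The shorter argument has three further benefits. First, it is self-contained: it uses only elementary linear algebra and the variance of a sample mean. Next, it treats the least-squares minimizer that the algorithm specifies, at every sample size. The argument in [1] uses the perturbation bound for the logarithmic system in its place, and takes the perturbations to be small. Finally, it removes two large factors from the bound.

## 2 Related Work

*Weak Supervision:* The model, the estimator, the identifiability conditions and the idea of measuring the completion error multiplicatively all come from [1]. We know of no other proof of its main bound. Sala et al. [2] and Fu et al. [3] obtain $n^{-1/2}$ rates for different estimators, based respectively on logarithmic linear systems and on triplets of sources. Theorem 1 of [1], which transfers estimation error to an end model, is a separate statement that we do not revisit.

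*Crowdsourcing:* Parisi et al. [4] exploit rank-one structure in the off-diagonal covariances of independent classifiers. Closest to our completion step is the work of Ma et al. [5, 6], who bound the perturbation of least-squares rank-one completion through the signless Laplacian of the mask. The bound in [5] concerns stationary points with coordinates bounded away from zero, under noise below an unspecified threshold. Our Lemma 1 uses the same spectral quantity and has an explicit threshold.

*Matrix Completion:* Comparing the objective at a minimizer with its value at the truth is a standard device in least squares, and we use it below. Cosse and Demanet [7] prove stability of rank-one completion for a semidefinite relaxation. Identity (1) is classical: it is the formula for a sum of two hyperbolic tangents, since $(u-1)/(u+1)=\tanh(\frac12\log u)$.

## 3 Estimating Source Accuracies

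We first recall the estimator, deriving the facts about it that we need. We then state and interpret the bound, and close with two extensions. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

### 3.1 The Rank-One Estimator

**Problem Setup.** We work in the rank-one model, which is the setting of the main bound [1, Appendix B]. The unobserved label takes $r\ge2$ values and is represented by a single indicator $y\in\{0,1\}$ with known mean $p$. We observe $n$ independent copies of a vector $\psi\in\{0,1\}^d$ of indicators of source outputs. Write

$$
q=\mathbb E\psi,\qquad \Sigma=\operatorname{Cov}(\psi),\qquad v=\operatorname{Cov}(\psi,y),\qquad s=p(1-p).
$$

In [1], $d,\Sigma,v,s$ are called $d_O,\Sigma_O,\Sigma_{O\mathcal S},\Sigma_{\mathcal S}$. As there, the covariance matrix of $(\psi,y)$ is invertible.

The sources form clusters that are independent given $y$, and each coordinate of $\psi$ depends on one cluster. For $r>2$ this means, as in [1], that the dependency graph is taken to hold for the binarized label. This is an assumption of the model, since conditional independence need not survive the merging of classes. Let $\Omega$ be the set of ordered pairs of coordinates from different clusters, and put $\|A\|_\Omega^2=\sum_{(i,j)\in\Omega}A_{ij}^2$.

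The target is $\mu^*=\operatorname{ExpandTied}(v+pq)$, where $v+pq=\mathbb E[\psi y]$. The map ExpandTied is affine [1, Appendix B.4]. Each input entry produces its own output entries: at most $r-1$ tied copies and one complementary entry, with slopes of magnitude at most $1$ and $r-1$ respectively. These magnitudes sum to at most $2(r-1)$, so the map is $2(r-1)$-Lipschitz.

**The Completion Problem.** Since $y$ is binary, $\mathbb E[\psi\mid y]=q+v(y-p)/s$. The law of total covariance gives

$$
\Sigma-vv^T/s=\mathbb E\operatorname{Cov}(\psi\mid y).
$$

This matrix is block diagonal over the clusters, and hence so is its inverse $K_O$. By the Sherman–Morrison formula, $K_O=\Sigma^{-1}+zz^T$, where $z=\sqrt c\,\Sigma^{-1}v$ and $c=(s-v^T\Sigma^{-1}v)^{-1}>0$. Since $1+z^T\Sigma z=cs$, we obtain

$$
\|\Sigma^{-1}+zz^T\|_\Omega=0,\qquad v=\frac{\sqrt s\,\Sigma z}{h},\qquad h=\sqrt{1+z^T\Sigma z}.
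\tag{2}
$$

This calculation replaces the appeal in [1] to the theorem of Loh and Wainwright [8]. Our proof uses the clusters only through (2), so it applies to any symmetric off-diagonal mask $\Omega$ for which (2) holds.

**Identifiability.** Define $M_\Omega$ by $(M_\Omega t)_{(i,j)}=t_i+t_j$ for $(i,j)\in\Omega$. We use the conditions under which [1, Appendix B.1] identifies $z$:

1. $M_\Omega$ has full column rank.
2. $\beta:=\min_{(i,j)\in\Omega}|(\Sigma^{-1})_{ij}|=\min_{(i,j)\in\Omega}|z_iz_j|$ is positive.
3. Each connected component of the graph $\Omega$ has an *anchor* $i$ for which the sign of $z_i$ is known.

Call $x\in\mathbb R^d$ *oriented* if $x_iz_i\ge0$ at every anchor. Any vector can be oriented by changing its sign on some components. This preserves its norm and its products $x_ix_j$ on $\Omega$.

**Estimation Algorithm.** Let $\hat q$ and $\hat\Sigma$ be the mean and covariance of the empirical distribution of $\psi$.

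> **Algorithm 1** (Ratner et al. [1]).
>
> 1. Let $\hat z$ be an oriented minimizer of $f(x)=\|\hat\Sigma^{-1}+xx^T\|_\Omega$.
> 2. Set $\hat h=\sqrt{1+\hat z^T\hat\Sigma\hat z}$ and $\hat v=\sqrt s\,\hat\Sigma\hat z/\hat h$.
> 3. Return $\hat\mu=\operatorname{ExpandTied}(\hat v+p\hat q)$.

If $\hat\Sigma$ is singular or $f$ has no minimizer, we allow $\hat z$ to be any vector.

### 3.2 Theoretical Analysis: Scaling with Unlabeled Data

The bound involves the quantities

$$
\lambda=\lambda_{\min}(\Sigma),\qquad \kappa=\frac{\|\Sigma\|}{\lambda},\qquad b=\frac{\|\Sigma^{-1}\|^2}{\beta}=\frac1{\lambda^2\beta},\qquad \sigma=\sigma_{\max}(M_\Omega^+),\qquad \bar\sigma=\max\{1,\sigma\}.
$$

**Theorem 1.** *For every $n\ge1$, the output of Algorithm 1 satisfies*

$$
\mathbb E\|\hat\mu-\mu^*\|\le 92\,(r-1)\,\frac{d^{3/2}\,b\,\bar\sigma\,\kappa}{\sqrt n}.
\tag{3}
$$

*In particular, with $a=\big(d/s+(d/s)^2\lambda_{\max}(K_O)\big)^{1/2}$,*

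$$
\mathbb E\|\hat\mu-\mu^*\|\le 16(r-1)d^2\sqrt{\frac{32\pi}{n}}\;a\,b\,\sigma\,\big(3\sqrt d\,a\lambda^{-1}+1\big)\big(\kappa+\lambda^{-1}\big).
\tag{4}
$$

The proof is in Appendix A.

**Interpreting the Bound.** Inequality (4) is Theorem 2 of [1]. Where the notation of [1] allows a choice, we have taken the one that gives the smaller bound. Minimizing over all nonzero entries of $\Sigma^{-1}$ in the definition of $\beta$ can only increase $b$, and listing each pair of $\Omega$ once increases $\sigma$ by a factor $\sqrt2$.

Inequality (3) does not involve $a$. It therefore has no explicit dependence on the class balance, or on $\lambda_{\max}(K_O)$, which diverges as a source becomes perfectly accurate. The last step of the proof shows that (3) is smaller than (4) by a factor of at least $3\sqrt d\,a^2/\lambda$. Since $K_O\succeq\Sigma^{-1}$, this factor is at least $3d^{5/2}/(s\lambda)^2$.

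### 3.3 Extensions: Clustered Sources & Sign Rules

Neither of the following remarks is needed for Theorem 1. Both are proved in Appendix B.

*Clustered Sources.* When $\Omega$ consists of all pairs from different clusters, (3) holds with $\bar\sigma$ replaced by $1$.

*Sign Rules.* For connected $\Omega$, [1] also suggests choosing the global sign that makes the sources more accurate on average. If every $v_i\ge0$, then (4) remains true without anchors, under the rule $\sum_i\hat v_i\ge0$. If we know only that the average source is better than random, no estimator satisfies (4). Some further sign information, such as condition 3, is therefore necessary.

## 4 Conclusion

The main bound of [1] follows from a Lipschitz estimate that holds on every sample, together with a variance calculation. This route also gives a smaller bound. We have not tried to optimize the remaining powers of $d$ and $\kappa$, and leave their sharp values open.

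## Appendix A: Theoretical Results

Section A.1 shows that the products on $\Omega$ determine $z$ stably. Section A.2 deduces Theorem 1.

### A.1 Stability of the Completion Step

**Lemma 1.** *Let $0\le\theta\le1$. If $x$ is oriented and $\|xx^T-zz^T\|_\Omega\le\beta\theta/(6\bar\sigma)$, then $\|x-z\|\le\theta\|z\|$.*

*Proof:* Every index lies on an edge of $\Omega$ by condition 1, so $z_i\ne0$ by condition 2. Put $u_i=x_i/z_i$. Dividing each entry of $xx^T-zz^T$ by $z_iz_j$ gives

$$
\Big(\sum_{(i,j)\in\Omega}(u_iu_j-1)^2\Big)^{1/2}\le\frac{\theta}{6\bar\sigma}<1.
$$

Thus $u_iu_j>0$ on every edge. Since $x$ is oriented, every $u_i$ is positive.

Put $t_i=(u_i-1)/(u_i+1)$. By (1), $|t_i+t_j|\le2|u_iu_j-1|$. Since $M_\Omega^+M_\Omega=I$, we get $\|t\|\le\sigma\|M_\Omega t\|\le\theta/3$. Hence $|u_i-1|=2|t_i|/(1-t_i)\le\theta$ for all $i$. $\square$

### A.2 Proof of Theorem 1

*Proof:* Let $\varepsilon=\|\hat\Sigma-\Sigma\|_F$ and $\theta=24\,\bar\sigma b\,\varepsilon$. We show that every sample satisfies

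$$
\|\hat v-v\|\le\tfrac52\sqrt d\,\kappa\,\theta,
\tag{5}
$$

and then take expectations.

**Large $\theta$.** Both $\Sigma$ and $\hat\Sigma$ are covariance matrices of $\{0,1\}^d$-valued vectors. Their traces, and hence their norms, are at most $d/4$. Also $s\le1/4$, and $\|Ax\|^2\le\|A\|\,x^TAx$ for $A\succeq0$. So, whatever $\hat z$ is,

$$
\|v\|,\ \|\hat v\|\le\sqrt d/4.
$$

This proves (5) when $\theta>1$. For the next two steps, assume $\theta\le1$.

**Bounding $\hat z-z$.** Since $\beta\le\|\Sigma^{-1}\|$, we have $b\ge1/\lambda$, and so $\varepsilon\le\theta\lambda/24$. In particular $\hat\Sigma\succeq(\lambda/2)I$. By (2),

$$
f(z)=\|\hat\Sigma^{-1}-\Sigma^{-1}\|_\Omega\le\|\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}\|_F\le2\varepsilon/\lambda^2.
$$

Every $x$ with $f(x)\le f(z)$ therefore satisfies

$$
\|xx^T-zz^T\|_\Omega\le f(x)+f(z)\le4\varepsilon/\lambda^2=\beta\theta/(6\bar\sigma).
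$$

By Lemma 1, each such $x$, once oriented, lies within $\theta\|z\|$ of $z$. This sublevel set is thus compact, so $f$ has a minimizer, and $\|\hat z-z\|\le\theta\|z\|$.

**Bounding $\hat v-v$.** Both $\hat z$ and $\hat\Sigma$ now have relative error at most $\theta$ in norm. Expanding the products, and using $(1+\theta)^2-1\le3\theta$ and $(1+\theta)^3-1\le7\theta$, gives

$$
\|\hat\Sigma\hat z-\Sigma z\|\le3\theta\|\Sigma\|\|z\|,\qquad |\hat h^2-h^2|\le7\theta\|\Sigma\|\|z\|^2.
$$

Since $h^2\ge\lambda\|z\|^2$, we have $|1-\hat h/h|\le|1-\hat h^2/h^2|\le7\theta\kappa$. Therefore

$$
\|\hat v-v\|=\Big\|\frac{\sqrt s}{h}\big(\hat\Sigma\hat z-\Sigma z\big)+\Big(1-\frac{\hat h}{h}\Big)\hat v\Big\|
\le\tfrac32\theta\sqrt{\kappa\|\Sigma\|}+\tfrac74\theta\kappa\sqrt d
\le\tfrac52\sqrt d\,\kappa\,\theta,
$$

which is (5).

**Taking expectations.** Let $\xi_k=\psi^{(k)}-q$ be the centered observations, with average $\bar\xi=\hat q-q$. Then

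$$
\hat\Sigma-\Sigma=\frac1n\sum_{k=1}^n\big(\xi_k\xi_k^T-\Sigma\big)-\bar\xi\bar\xi^T.
$$

The entries of $\xi_k$ lie in $[-1,1]$ and have second moment at most $1/4$, so the entries of $\xi_k\xi_k^T$ also have second moment at most $1/4$. Independence and the Cauchy–Schwarz inequality give

$$
\mathbb E\|\bar\xi\|^2\le\frac d{4n},\qquad \mathbb E\varepsilon\le\frac d{2\sqrt n}+\frac d{4n}\le\frac{3d}{4\sqrt n}.
$$

Inequality (5) reads $\|\hat v-v\|\le60\sqrt d\,b\bar\sigma\kappa\,\varepsilon$. Hence

$$
\mathbb E\|\hat\mu-\mu^*\|\le2(r-1)\big(\mathbb E\|\hat v-v\|+\mathbb E\|\bar\xi\|\big)\le\frac{2(r-1)}{\sqrt n}\Big(45\,d^{3/2}b\bar\sigma\kappa+\tfrac12\sqrt d\Big).
$$

This implies (3), because $b\ge1/\lambda\ge4$ and $\bar\sigma,\kappa\ge1$.

**Recovering the original bound.** A column of $M_\Omega$ has at most $2d$ ones, so $1\le\sigma\|M_\Omega e_1\|\le\sigma\sqrt{2d}$. Thus $\bar\sigma\le\sqrt{2d}\,\sigma$, and the right side of (3) is at most $131(r-1)d^2b\sigma\kappa/\sqrt n$. Since $131<16\sqrt{32\pi}$ and $a\ge1$, inequality (4) follows. $\square$

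## Appendix B: Details of the Extensions

**Clustered sources.** Full column rank forces at least three clusters: with one, $\Omega$ is empty, and with two, a vector of signs lies in the kernel of $M_\Omega$. So every index $i$ lies in a triangle $i,j,k$, and we can use the familiar triplet formula [1, 3],

$$
u_i^2=\frac{(u_iu_j)(u_iu_k)}{u_ju_k}.
$$

Assume the hypothesis of Lemma 1 with $1$ in place of $\bar\sigma$. As before, all $u_i$ are positive, and each product above is within $\eta=\theta/6$ of $1$. Hence $\frac{1-\eta}{1+\eta}\le u_i\le\frac{1+\eta}{1-\eta}$, which gives $|u_i-1|\le\theta$. The rest of the proof of (3) is unchanged.

**Choosing the sign from the data.** Suppose $\Omega$ is connected and every $v_i\ge0$. Let $\hat v$ be the oriented estimate and $e=\|\hat v-v\|$. The rule can select $-\hat v$ only if $\sum_i\hat v_i\le0$. In that case

$$
\|v\|\le\sum_iv_i\le\sum_i(v_i-\hat v_i)\le\sqrt d\,e,
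$$

so $\|-\hat v-v\|\le(1+2\sqrt d)\,e$. The factor $1+2\sqrt d$ is smaller than the ratio of (4) to (3), so (4) still holds.

**Average accuracy alone does not suffice.** Take $r=2$, $p=1/2$, and four conditionally independent binary sources with symmetric errors. Compare the accuracy vectors

$$
\big(\tfrac34+\tau,\tfrac34,\tfrac14,\tfrac14\big)\qquad\text{and}\qquad\big(\tfrac14+\tau,\tfrac14,\tfrac34,\tfrac34\big).
$$

For small $\tau>0$, both have average above $1/2$. At $\tau=0$ they give the same law of $\psi$, while their vectors $\mathbb E[\psi y]$ are at distance $1/2$. So for fixed $n$ and any estimator, the larger of the two expected errors has lower limit at least $1/4$ as $\tau\downarrow0$. Meanwhile the right side of (4) tends to $C/\sqrt n$ in both models, for a finite constant $C$. For large $n$ and then small $\tau$, (4) fails in one of the two models.
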